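# A network of spiking neurons that solves basis pursuit at the optimal rate under time-varying noise

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) of Hu, Genkin and Chklovskii is a spiking network whose representation error is $O(t^{\alpha-1})$ when the accumulated input noise is $O(t^\alpha)$, $0\le\alpha<1$. This does not imply that the representation is sparse. We add one local bias variable to each neuron, together with a decaying gain, and prove the same rate for the distance from the firing rates to the set of $\ell_1$-minimal representations. The result holds for every dictionary, with full-size spikes and adversarial noise, and the network is not told $\alpha$. No algorithm has a better rate, and no fixed threshold guarantees even convergence. Under white noise, unused neurons eventually fall silent, and the network matches least squares on the true support up to $O(\log t/t)$. The squared representation error thereby falls from order $\sigma^2m/t$ to order $\sigma^2k/t$, where $m$ is the signal dimension and $k$ is the sparsity. We also give an explicit finite-time bound.**

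## 1 Introduction

Sparse representations over a redundant dictionary are commonly found by minimizing the $\ell_1$-norm of the coefficients (Chen, Donoho, & Saunders, 1998). Hu, Genkin and Chklovskii (2012) proposed to do this with integrate-and-fire neurons, which save energy by exchanging only spikes. They proved that the representation error of their network, HDA, decays as $1/t$, and as $1/\sqrt t$ under white noise. A redundant dictionary admits many exact representations, however, and their evidence that HDA selects a sparse one was heuristic and numerical.

The closest later result is that of Chou, Chung and Lu (2019). They showed that a network of this type solves $\ell_1$ minimization to accuracy $\epsilon$ in time of order $\epsilon^{-2}$. They assume a noiseless input, a nondegenerate ("nice") dictionary, and spikes that are small relative to the threshold, by a factor that depends on the dictionary. For related networks with constant input, Tang, Lin and Davies (2017) and Zhang, Yu and Zheng (2020) give convergence results without a rate, for the nonnegative Lasso and for nonconvex penalties respectively.

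Two results on non-spiking algorithms are also relevant. Supittayapornpong, Huang and Neely (2016) obtain accuracy $\epsilon$ in $O(1/\epsilon)$ steps by averaging discrete decisions. They tune the step size to $\epsilon$ and assume a unique Lagrange multiplier, which fails for a sparse signal. Osher, Ruan, Xiong, Yao and Yin (2016) show that analog Bregman dynamics reach the least squares fit on the true support, given an irrepresentable condition and a stopping rule.

Here we strengthen both error bounds of HDA to bounds on the coefficients. We keep its potentials, synapses, spikes and readout, and change only the firing test. We need no nondegeneracy, uniqueness or small-spike assumption.

We state the problem in §2 and derive the network in §3. Four lemmas on its dynamics occupy §4. The asymptotic guarantees are proved in §5 and the finite-time bound in §6.

## 2 Problem statement and the existing algorithm

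Let $A\in\mathbb R^{m\times n}$ have rank $m$ and unit columns $A_i$. Basis pursuit is the problem

$$\min\|u\|_1\quad\text{s.t.}\quad Au=f.\tag{1}$$

Denote its solution set by $U^*$ and its value by $\ell^*$. At step $t=1,2,\dots$ the network receives $f_t=f+\varepsilon_t$. We write $E_t=\sum_{j\le t}\varepsilon_j$ and $\bar f_t=f+E_t/t$. Unmarked norms are Euclidean, or spectral for matrices.

Discrete-time HDA starts from $v_0=s_0=0$ and iterates

$$v_t=v_{t-1}-A^T(\lambda As_{t-1}-f_t),\qquad s_t=\operatorname{threshold}(v_t,\theta),\qquad u_t=\frac\lambda t\sum_{j=1}^ts_j.\tag{2}$$

Componentwise, $\operatorname{threshold}(a,\theta)$ is $\operatorname{sign}(a)$ if $|a|>\theta$ and $0$ otherwise. Hu et al. take $\theta=\lambda$, and small spikes correspond to $\theta\gg\lambda$. Their Theorems 2 and 3, proved in continuous time, give $\|f-Au_t\|=O(t^{\alpha-1})$ when $\|E_t\|=O(t^\alpha)$.

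Throughout, we assume that

$$\text{some }u^*\in U^*\text{ has }\|u^*\|_\infty\le\lambda.\tag{3}$$

Since $\|u_t\|_\infty\le\lambda$, this is necessary for $u_t$ to approach $U^*$ under any firing rule. It says only that the clock is fast enough for one spike per step to suffice.

## 3 Derivation of the adaptive HDA

Bregman iteration (Yin, Osher, Goldfarb, & Darbon, 2008) maintains a subgradient $p$ of the $\ell_1$-norm by repeatedly adding $A^T(f-Au)$ to it. By (2),

$$v_t/t=A^T(\bar f_t-Au_t)+O(1/t),$$

so each neuron already holds its own component of this increment. We let it accumulate that component in a slow bias $p$. It fires according to the bias plus its potential, scaled by a decaying gain $g$.

**Algorithm 1: Adaptive HDA**

Choose any $\theta>0$ and $\gamma\in(1/2,1]$, and put $\beta_t=\gamma/(t+1)$.

Initialize $v_0=s_0=u_0=p_1=0$ and $g_1=1/\theta$. For $t=1,2,\dots$:

$$\begin{aligned}
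v_t&=v_{t-1}-A^T(\lambda As_{t-1}-f_t),\\
s_t&=\operatorname{threshold}(p_t+g_tv_t,\,1),\\
u_t&=((t-1)u_{t-1}+\lambda s_t)/t,\\
p_{t+1}&=p_t+2\beta_tg_tv_t,\\
g_{t+1}&=(1-\beta_t)g_t.
\end{aligned}$$

The gain is a fixed function of time, so spikes remain the only messages. Setting $\gamma=0$ recovers (2); we allow that value only where it is mentioned. From $(1-1/j)^\gamma\le1-\gamma/j\le(1+1/j)^{-\gamma}$ we get

$$t^{-\gamma}\le\theta g_t\le\big(2/(t+1)\big)^\gamma.\tag{4}$$

For intuition, note that neuron $i$ has effective thresholds $(\pm1-p_{t,i})/g_t$. If the neuron is needed, its bias tends to $\pm1$ and one threshold stays within reach. If its bias stays away from $\pm1$, both thresholds recede like $t^\gamma$ and outrun the noise.

## 4 Dynamics in the dual space

Following Chou et al. (2019), we write the potentials as $A^T$ applied to a point of $\mathbb R^m$. For $s\in\{-1,0,1\}^n$, let

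$$\xi(s)=\lambda As-f,\qquad\Delta(s)=\lambda\|s\|_1-\ell^*,\qquad L=\max_s\|\xi(s)\|.$$

Abbreviate $\xi_t=\xi(s_t)$ and $\Delta_t=\Delta(s_t)$. Put $e_t=-\sum_{j=0}^{t-1}\xi_j$ and $y_t=e_t+E_t$. Then $v_t=A^Ty_t$ and

$$t(f-Au_t)=e_{t+1}-f=e_t+O(1).\tag{5}$$

Also $p_t=A^Tq_t$, where $q_1=0$ and $q_{t+1}=q_t+2(g_t-g_{t+1})y_t$. With $z_t=q_t+g_ty_t$ and $x_t=q_t+2g_ty_t$, substitution gives

$$q_{t+1}=(1-2\beta_t)q_t+2\beta_tz_t,\tag{6}$$

$$x_{t+1}=x_t+2g_{t+1}(\varepsilon_{t+1}-\xi_t),\tag{7}$$

$$z_{t+1}=z_t+g_{t+1}(\varepsilon_{t+1}-\xi_t)+\beta_tg_ty_t.\tag{8}$$

Note that $2\beta_t\le1$. These three sequences have the form of the schedule-free gradient method of Defazio et al. (2024), with particular averaging weights. The function being minimized is

$$D(z)=\max_s\,[\xi(s)\cdot z-\Delta(s)]=\lambda\sum_i(|A_i^Tz|-1)_+-f\cdot z+\ell^*.$$

At $z=z_t$ the maximum is attained by $s_t$, so

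$$\xi_t\cdot(z_t-z)\ge D(z_t)-D(z)\quad\text{for all }z.\tag{9}$$

Substituting $f=Au^*$ and $\ell^*=\|u^*\|_1$ shows that

$$D(z)\ge\sum_i(\lambda-|u_i^*|)(|A_i^Tz|-1)_+\ge0.\tag{10}$$

Moreover, $D$ vanishes at every solution of the dual of (1), which maximizes $f\cdot z$ subject to $\|A^Tz\|_\infty\le1$. Hence $Z=\{D=0\}$ is a nonempty polyhedron. Let $d(z)$ be the distance from $z$ to $Z$.

Hoffman's (1952) bound states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Thus, for some $0<\mu\le L$,

$$\mu\,d(z)\le D(z)\le L\,d(z).\tag{11}$$

Finally, taking $z=q_t$ in (9) gives

$$\xi_t\cdot e_t\ge-D(q_t)/g_t-L\|E_t\|.\tag{12}$$

Relations (5)–(12) also hold for $\gamma=0$. We begin with an energy inequality.

**Lemma 1:** Let $B_t=tg_tD(q_t)/\gamma$ and $\kappa_t=\frac{2\gamma-1}{t+1}-\frac{(1-\gamma)^2}{t(t+1)}$. For $t\ge1$,

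$$g_{t+1}(\xi_t\cdot x_t-\Delta_t)\ge B_{t+1}-(1-\kappa_t)B_t.$$

**Proof:** Using $x_t=2z_t-q_t$, and then (6) and the convexity of $D$,

$$\xi_t\cdot x_t-\Delta_t\ge2D(z_t)-D(q_t)\ge\frac{D(q_{t+1})-(1-\beta_t)D(q_t)}{\beta_t}.$$

Multiply by $g_{t+1}$ and use $(1-\beta_t)^2(t+1)/t=1-\kappa_t$. ∎

**Lemma 2:** If $\|E_t\|=O(t^\alpha)$ with $0\le\alpha<\gamma$, then $\|y_t\|=o(t)$.

**Proof:** Let $N_t=\sum_{j\le t}g_j\varepsilon_j$. Summation by parts shows that $N_t$ has a limit $N_\infty$, and that

$$N_\infty-N_t=-g_tE_t+\sum_{j\ge t}(g_j-g_{j+1})E_j=O(t^{\alpha-\gamma}).\tag{13}$$

Fix $z\in Z$ and put $\tilde x_t=x_t+2(N_\infty-N_t)-z$. By (7), $\tilde x_{t+1}=\tilde x_t-2g_{t+1}\xi_t$. Since $\xi_t\cdot z\le\Delta_t$, Lemma 1 shows that $W_t=\|\tilde x_t\|^2/4+B_t$ satisfies

$$W_{t+1}\le W_t-\kappa_tB_t+O(t^{\alpha-2\gamma}),$$

where $t\kappa_t\to2\gamma-1>0$. We claim that

$$\sum_{j\le t}D(q_j)/g_j=o(t^2).\tag{14}$$

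By (4), $D(q_t)/g_t=O(t^{2\gamma-1}B_t)$. If $\gamma<1$, then $B_t\le W_t=o(t^{2-2\gamma})$ because $\alpha<1$, and (14) follows. If $\gamma=1$, the error terms are summable, so $\sum_tB_t/t<\infty$. Kronecker's lemma then gives $\sum_{j\le t}jB_j=o(t^2)$, and (14) follows again.

By (12),

$$\|e_{t+1}\|^2\le\|e_t\|^2+2D(q_t)/g_t+2L\|E_t\|+L^2.$$

Summing gives $\|e_t\|=o(t)$, hence $\|y_t\|=o(t)$. ∎

The next lemma extends the drift argument for polyhedral dual functions (Huang & Neely, 2011; Supittayapornpong et al., 2016) to our dynamics.

**Lemma 3:** Let $\eta=\mu/(4\sqrt m)$. Suppose that $K_t\ge1$ is nondecreasing, $K_t=o(t)$, and

$$\|E_t-E_j\|_\infty\le\eta(t-j)+K_t\qquad(0\le j\le t).\tag{15}$$

If $\|y_t\|=o(t)$, or if $\gamma=0$, then $d(z_t)+d(q_t)=O(g_tK_t)$.

**Proof:** We first separate out the large fluctuations of the noise. Let $r_0=0$ and $r_{t+1}=\operatorname{shrink}(r_t+\varepsilon_{t+1},\eta)$, where $\operatorname{shrink}(a,\eta)=\operatorname{sign}(a)(|a|-\eta)_+$ componentwise. By induction,

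$$\pm r_{t,i}\le\max_{0\le j\le t}\,[\pm(E_t-E_j)_i-\eta(t-j)],$$

so $\|r_t\|\le\sqrt mK_t$. By (8), the point $w_t=z_t-g_tr_t$ obeys

$$w_{t+1}=w_t-g_{t+1}(\xi_t-\zeta_t),\qquad\zeta_t=(r_t+\varepsilon_{t+1}-r_{t+1})+\frac{\beta_t}{1-\beta_t}(y_t+r_t).$$

The first term of $\zeta_t$ has norm at most $\mu/4$, and the second tends to zero. We restrict to $t$ so large that $\|\zeta_t\|\le\mu/2$.

Write $d_t=d(w_t)$, and let $z$ be the point of $Z$ nearest to $w_t$. By (9), (11) and the $L$-Lipschitz continuity of $D$,

$$\xi_t\cdot(w_t-z)\ge\mu d_t-2L\sqrt m\,g_tK_t.$$

Consequently

$$d_{t+1}^2\le d_t^2-g_{t+1}\big(\mu d_t-4L\sqrt m\,g_tK_t-4L^2g_{t+1}\big).$$

With $c=8L(\sqrt m+L)/\mu$, this yields

$$d_t\ge cg_tK_t\quad\Longrightarrow\quad d_{t+1}\le d_t-\mu g_{t+1}/4.\tag{16}$$

Since $\sum g_t=\infty$, there are arbitrarily large $t$ with $d_t<cg_tK_t$.

For large $t$, the bound $d_t\le(2c+2L)g_tK_t$ passes from $t$ to $t+1$. If $d_t<cg_tK_t$, use $d_{t+1}\le d_t+2Lg_{t+1}$ and $g_t\le2g_{t+1}$. Otherwise use (16) and $(g_t-g_{t+1})K_t=o(g_{t+1})$. Hence $d(z_t)\le Cg_tK_t$ for some $C$ and all $t$.

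Enlarge $C$ so that $d(q_t)\le2Cg_tK_t$ holds at $t=1$. It then holds for all $t$, because (6) and the convexity of $d$ give

$$d(q_{t+1})\le[2(1-2\beta_t)+2\beta_t]\,Cg_tK_t=2Cg_{t+1}K_t.\qquad∎$$

The last lemma is a form of the perceptron cycling theorem (Block & Levin, 1970), which also underlies the $1/t$ rate of herding (Welling, 2009). We need linear dependence on the slack $M$, so we give a proof. It is related to the invariant regions of Adler et al. (2005).

**Lemma 4:** For each finite $X\subset\mathbb R^m$ there is a constant $C_X$ with the following property. Let $M\ge1$, and suppose that $e_{t+1}=e_t-\xi_t$, $\xi_t\in X$ and $\xi_t\cdot e_t\ge-M$ for $1\le t<T$. Then $\|e_T\|^2\le\|e_1\|^2+C_XM^2$.

**Proof:** Let $U$ range over the subspaces spanned by subsets of $X$, including $\{0\}$. Let $Q_U$ be the orthogonal projection onto $U^\perp$. Choose $L$ at least as large as every $\|\xi\|$, and $\nu>0$ no larger than any nonzero $\|Q_U\xi\|$, for $\xi\in X$. Define

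$$c_0=0,\qquad c_{j+1}=c_j+\nu^{-2}(2+L^2+L\sqrt{c_j})^2,\qquad V(e)=\max_U\big(\|Q_Ue\|^2+c_{\dim U}M^2\big).$$

Then $\|e\|^2\le V(e)\le\|e\|^2+c_mM^2$. It therefore suffices to prove $V(e')\le V(e)$ when $e'=e-\xi$, $\xi\in X$ and $\xi\cdot e\ge-M$.

Let $U$, of dimension $j$, attain the maximum at $e'$. We show that $\|Q_Ue\|\ge\|Q_Ue'\|$. This is an equality if $\xi\in U$. Otherwise, comparing $U$ with $U+\mathbb R\xi$ gives

$$\frac{(\xi\cdot Q_Ue')^2}{\|Q_U\xi\|^2}\ge(c_{j+1}-c_j)M^2,\qquad\text{so}\qquad|\xi\cdot Q_Ue'|\ge(2+L^2+L\sqrt{c_j})M.$$

Comparing $U$ with $\{0\}$ gives $\|e'-Q_Ue'\|\le\sqrt{c_j}M$, so

$$\xi\cdot Q_Ue'\ge\xi\cdot e-L^2-L\sqrt{c_j}M\ge-(1+L^2+L\sqrt{c_j})M.$$

Together these force $\xi\cdot Q_Ue'>0$. Hence $\|Q_Ue\|=\|Q_Ue'+Q_U\xi\|\ge\|Q_Ue'\|$. ∎

## 5 Asymptotic performance guarantees

Theorem 1 is our main result, and Theorem 2 shows that its rate is optimal. Theorem 3 identifies the leading error term under white noise. Theorem 4 shows that both improvements fail for fixed thresholds. Constants in this section may depend on $A$, $f$, the parameters and the noise sequence.

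**Theorem 1:** Let the noise be any sequence with $\|E_t\|=O(t^\alpha)$, where $0\le\alpha<\gamma$. Then Algorithm 1 satisfies

$$\operatorname{dist}(u_t,U^*)=O(t^{\alpha-1}),\qquad\|f-Au_t\|=O(t^{\alpha-1}),$$

and it emits $t\ell^*/\lambda+O(t^\alpha)$ spikes up to time $t$.

In particular, the single choice $\gamma=1$, $\theta=\lambda$ covers every $\alpha<1$, and gives the rate $1/t$ in the absence of noise.

**Proof:** Lemma 2 allows us to apply Lemma 3 with $K_t=Ct^\alpha$. By (11), $D(q_t)/g_t=O(t^\alpha)$, so (12) gives $\xi_t\cdot e_t\ge-C't^\alpha$ for some $C'\ge1$. The vectors $\xi_t$ lie in a fixed finite set. Lemma 4 with $M=C'T^\alpha$ therefore yields $\|e_T\|=O(T^\alpha)$. By (5), this proves the bound on the representation error.

Now $\|y_t\|=O(t^\alpha)$. Hence $\|q_{t+1}-q_t\|=O(t^{\alpha-\gamma-1})$ is summable, and $z_t-q_t\to0$. Both sequences converge to a point $z_\infty$, which lies in $Z$ by Lemma 3.

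If $\xi(s)\cdot z_\infty-\Delta(s)<0$, then $s$ cannot attain the maximum defining $D$ near $z_\infty$, since $D\ge0$. There are finitely many $s$, so $\Delta_t=\xi_t\cdot z_\infty$ for all large $t$. Summing,

$$\lambda\sum_{j\le t}\|s_j\|_1-t\ell^*=-e_{t+1}\cdot z_\infty+O(1)=O(t^\alpha).$$

This is the spike count, and it implies $\|u_t\|_1\le\ell^*+O(t^{\alpha-1})$.

Finally, $U^*$ is defined by the finitely many linear conditions $Au=f$ and $\omega\cdot u\le\ell^*$, $\omega\in\{\pm1\}^n$. Each is violated by $u_t$ by at most $O(t^{\alpha-1})$. Hoffman's bound completes the proof. ∎

The spike count is minimal to leading order, since $Au_t\to f$ requires at least $(\ell^*-o(1))t/\lambda$ spikes. The theorem is pathwise, so the noise may depend on the network's own activity. For example, suppose each spike reaches all neurons, including its sender, after a delay that is bounded and the same for all recipients. This adds a bounded term to $E_t$ and leaves the conclusions unchanged.

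**Theorem 2:** Let $0\le\alpha<1$, and let $\hat u_t$ be any sequence of functions of $f_1,\dots,f_t$. There are an $f$ satisfying (3) and a noise sequence with $\|E_t\|=O(t^\alpha)$ such that $\limsup_t t^{1-\alpha}\|f-A\hat u_t\|>0$.

**Proof:** Suppose that the error is $o(t^{\alpha-1})$ on every such input. Start with $T_0=0$ and $f^{(1)}=0$. In stage $j$, make the cumulative input equal to $tf^{(j)}$ for $t>T_{j-1}$.

If continued forever, this input would be $f^{(j)}$ plus noise whose partial sums eventually vanish. We can therefore end the stage at a time $T_j$ with

$$\|f^{(j)}-A\hat u_{T_j}\|\le\delta_j/2,\qquad\delta_j:=\lambda T_j^{\alpha-1}/2,$$

and with $\delta_j\le\delta_{j-1}/2$ if $j>1$. Put $f^{(j+1)}=f^{(j)}+\delta_jA_1$.

All these signals, and their limit $f$, have the form $cA_1$ with $0\le c\le\lambda$. They satisfy (3) because the columns have unit norm. Also $\delta_j\le\|f-f^{(j)}\|\le2\delta_j$. Relative to $f$, the constructed input has $\|E_t\|\le2\delta_jt\le\lambda t^\alpha$ in stage $j$. Yet the error at each $T_j$ is at least $\delta_j/2$, a contradiction. ∎

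For the next two theorems, let $S$ be the union of the supports of the solutions of (1). Let $\Pi$ be the orthogonal projection onto the span of the columns $A_S$, and let $k$ be its rank.

**Theorem 3:** Suppose that (3) holds strictly. Let the $\varepsilon_t$ be i.i.d. with mean zero and positive definite covariance, and let $\mathbb Ee^{a\|\varepsilon_1\|}<\infty$ for some $a>0$. Almost surely, every neuron of Algorithm 1 outside $S$ fires finitely often, and

$$Au_t=\Pi\bar f_t+O(\log t/t).\tag{17}$$

If (1) has a unique solution, then also

$$(u_t)_S=(A_S^TA_S)^{-1}A_S^T\bar f_t+O(\log t/t).\tag{18}$$

If the covariance is $\sigma^2I$, then $t\|f-Au_t\|^2$ converges in distribution to $\sigma^2\chi_k^2$.

**Proof:** *Noise bounds.* Almost surely $\|E_t\|=O(t^\alpha)$ for any $\alpha\in(1/2,\gamma)$. Thus $q_t,z_t\to z_\infty\in Z$, as in Theorem 1.

For small $\tau>0$, every coordinate satisfies $\mathbb Ee^{\tau(\pm\varepsilon_{1,i}-\eta)}\le1$. Therefore

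$$\Pr\big[\pm(E_t-E_j)_i>\eta(t-j)+3\tau^{-1}\log t\big]\le t^{-3}.$$

By the Borel–Cantelli lemma, (15) holds with $K_t=C\log(t+1)$ for a finite random $C$. Lemmas 2 and 3 give

$$d(z_t)+d(q_t)=O(g_t\log t).\tag{19}$$

Next, for a fixed vector $b\ne0$, use (13) to define

$$G_t=\frac1{g_t\sqrt t}\sum_{j\ge t}(g_j-g_{j+1})\,b\cdot E_j=\frac{b\cdot E_t}{\sqrt t}+\frac{b\cdot(N_\infty-N_t)}{g_t\sqrt t}.$$

The first term on the right has a nondegenerate normal limit. The second is independent of it, is centered, and has bounded variance by (4). So $\Pr[G_t\le-1]$ is bounded away from zero for large $t$. Changing finitely many $\varepsilon_j$ does not change $\liminf G_t$. Kolmogorov's zero–one law now gives

$$\liminf_tG_t\le-1\quad\text{almost surely.}\tag{20}$$

*Silence outside $S$.* By (10) and the strictness of (3), $Z$ is exactly the dual solution set. Complementary slackness fixes $A_i^Tz$ for $i\in S$ and $z\in Z$, so $\Pi$ is constant on $Z$. Every solvable linear program has a strictly complementary pair of solutions (Goldman & Tucker, 1956). Hence some $z^\circ\in Z$ has $|A_i^Tz^\circ|<1$ for all $i\notin S$.

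Let $J$ be the set of vectors $a=\pm A_i$, $i\notin S$, with $a\cdot z_\infty=1$. For large $t$, every spike outside $S$ has $s_{t,i}A_i\in J$. It suffices to prove that $J$ is almost surely empty.

Suppose it is not, and let $b$ be the point of least norm in the convex hull of $\{(I-\Pi)a:a\in J\}$. The vector $z_\infty-z^\circ$ lies in $\ker\Pi$ and has positive inner product with every $a\in J$, so $b\ne0$. Only finitely many vectors $b$ can arise in this way, so we may assume (20) for all of them.

Minimality gives $b\cdot a\ge\|b\|^2$ for $a\in J$, and $b$ is orthogonal to $A_S$ and to $f$. Thus $b\cdot\xi_t\ge0$ for large $t$, and $b\cdot e_t$ is bounded above. It follows that

$$b\cdot(z_\infty-q_t)=2\sum_{j\ge t}(g_j-g_{j+1})\,b\cdot(e_j+E_j)\le O(g_t)+2g_t\sqrt t\,G_t.$$

On the other hand, for $z\in Z$ we have $z_\infty-z\in\ker\Pi$ and $a\cdot(z_\infty-z)\ge0$ for all $a\in J$. Hence $b\cdot(z_\infty-z)\ge0$. By (19),

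$$b\cdot(z_\infty-q_t)\ge-O(g_t\log t).$$

The two bounds give $\liminf G_t\ge0$, contradicting (20).

*The expansion.* Now $(I-\Pi)e_t$ is eventually constant. Since $\Pi$ is constant on $Z$, (19) gives

$$\|\Pi y_t\|=\|\Pi(z_t-q_t)\|/g_t=O(\log t).$$

Hence $e_t=-\Pi E_t+O(\log t)$, and (5) yields (17). If the solution is unique, the columns $A_S$ are linearly independent. Since $(u_t)_{S^c}=O(1/t)$, (18) follows. The last claim follows from (17) and the central limit theorem. ∎

Equation (18) is an oracle property in the sense of Fan and Li (2001): the firing rates have the same limiting distribution as least squares with the support known in advance. No irrepresentable condition or stopping rule is needed.

**Theorem 4:** Consider the fixed-threshold network (2), with any $\theta,\lambda>0$.

(a) If $\|E_t\|=O(t^\alpha)$ with $0\le\alpha<1$, then $\|f-Au_t\|=O(t^{\alpha-1})$.

(b) For one fixed pair $A,f$, there is always a noise sequence with $\|E_t\|=O(1)$ for which $u_t$ converges to a point outside $U^*$.

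(c) If (3) is strict and the noise is i.i.d. $N(0,\sigma^2I)$ with $\sigma>0$, then $t\|f-Au_t\|^2$ converges in distribution to $\sigma^2\chi_m^2$. Almost surely, every neuron fires in a positive fraction of the steps.

**Proof:** Here $\gamma=0$, $q_t=0$ and $z_t=y_t/\theta$.

(a) By (12), $\xi_t\cdot e_t\ge-\theta\ell^*-L\|E_t\|$. Apply Lemma 4 and (5).

(b) Take $f=0$ and three unit columns in $\mathbb R^2$ with $A_1+A_2+A_3=0$. Choose the noise so that $y_t=\frac32\theta A_i$ when $t\equiv i\pmod3$. At such a step, neuron $i$ fires a positive spike and the other two potentials equal $-\frac34\theta$. So $e_t$ is periodic, and $E_t=y_t-e_t$ is bounded. But $u_t\to\frac\lambda3(1,1,1)$, whereas $U^*=\{0\}$.

(c) As in Theorem 3, (15) holds with $K_t=O(\log t)$, and $Z$ is the dual solution set. This set is bounded because $A$ has rank $m$. Lemma 3 gives $\|y_t\|=O(\log t)$. By (5), $Au_t=\bar f_t+O(\log t/t)$, which proves the limit law.

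Whenever $|A_i^T\varepsilon_{t+1}|>2\theta+L$, neuron $i$ fires at step $t$ or $t+1$. These events have positive frequency by the law of large numbers. ∎

## 6 Finite-time performance

The constants in §5 are not explicit. We obtain explicit ones under the compatibility condition from the theory of the Lasso (van de Geer & Bühlmann, 2009). Let the solution $u^*$ in (3) have support $S$ of size $k\ge1$. Suppose that, for some $0<\phi\le1$,

$$\|h_S\|_1\le\sqrt k\,\|Ah\|/\phi\quad\text{whenever}\quad\|h_{S^c}\|_1\le3\|h_S\|_1.\tag{21}$$

**Theorem 5:** Assume (21), and let the noise be i.i.d. $N(0,\sigma^2I)$ with $\sigma\ge0$. Let $0<\delta<1$ and

$$\theta\ge\frac{64}{\sqrt{2\gamma-1}}\Big(\lambda\|A\|^2+\sigma\sqrt{\log(4n/\delta)}\Big).$$

With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge1$,

$$\|f-Au_t\|\le\frac{9\theta\sqrt k}{\phi}\,t^{\gamma-1},\qquad\|u_t-u^*\|_1\le\frac{40\theta k}{\phi^2}\,t^{\gamma-1}.$$

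**Proof:** By (4), $H:=\sum_jg_j^2\le4/(\theta^2(2\gamma-1))$. Since $\|A\|\ge1$, both $\sigma^2H\log(4n/\delta)$ and $\lambda^2\|A\|^2H$ are at most $1/1024$. Define

$$h_t=\sum_{j=0}^{t-1}g_{j+1}(u^*-\lambda s_j),\qquad R_t=\sum_{j=0}^{t-1}g_{j+1}\Delta_j,\qquad\rho_t=R_t+2\|(h_t)_S\|_1.$$

The triangle inequality gives $R_t\ge\|(h_t)_{S^c}\|_1-\|(h_t)_S\|_1$, so $\rho_t\ge\|h_t\|_1$. We will bound

$$Y_t=\tfrac12\|Ah_t\|^2+\tfrac14\rho_t+B_t,\qquad Y_t^*=\max_{1\le j\le t}Y_j.$$

By (7), $x_t=2(Ah_t+N_t)$, where we set $x_0=0$. Thus $P_t=\|Ah_t\|^2+2N_t\cdot Ah_t$ satisfies

$$P_{t+1}-P_t=-g_{t+1}\xi_t\cdot x_t+g_{t+1}^2\|\xi_t\|^2+2g_{t+1}\varepsilon_{t+1}\cdot Ah_{t+1}.$$

Sum this identity and apply Lemma 1. We have $-\kappa_j\le1/(4j(j+1))$ and $R_1+B_1\le\ell^*/\theta\le k/64$, so

$$P_t+R_t+B_t\le\frac k{64}+\frac{Y_t^*}4+\sum_{j=0}^{t-1}g_{j+1}^2\|\xi_j\|^2+M_t,\qquad M_t=2\sum_{j=1}^tg_j\varepsilon_j\cdot Ah_j.\tag{22}$$

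*The quadratic term.* We have $\|\xi_j\|^2\le2\lambda\|A\|^2(\Delta_j+2\ell^*)$. Summation by parts gives $\sum_{j<t}g_{j+1}^2\Delta_j\le g_1\max_{j\le t}\rho_j\le4Y_t^*/\theta$. Since $\ell^*\le k\lambda$, the sum in (22) is at most $Y_t^*/8+k/256$.

*The noise terms.* These vanish if $\sigma=0$, so let $\sigma>0$. The vector $h_j$ is determined by $\varepsilon_1,\dots,\varepsilon_{j-1}$. Therefore

$$\exp\Big(aM_t-2a^2\sigma^2\sum_{j\le t}g_j^2\|Ah_j\|^2\Big)$$

is a positive martingale of mean one. Take $a=1/(32\sigma^2H)$. By the maximal inequality, with probability at least $1-\delta/2$,

$$M_t\le Y_t^*/8+1/32\quad\text{for all }t.$$

The same inequality gives $\Pr[\sup_t|A_i^TN_t|>1/8]\le2e^{-1/(128\sigma^2H)}\le\delta/(2n)$. So with probability at least $1-\delta/2$,

$$P_t\ge\|Ah_t\|^2-\rho_t/4\quad\text{for all }t.$$

We work on the intersection of these two events.

*Conclusion.* Condition (21) implies $4\|h_S\|_1\le3\sqrt k\|Ah\|/\phi+\|h\|_1$ for every $h$. Hence

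$$R_t\ge\frac{\rho_t}2-\frac{3\sqrt k}{2\phi}\|Ah_t\|\ge\frac{\rho_t}2-\frac{\|Ah_t\|^2}2-\frac{9k}{8\phi^2}.$$

The left side of (22) is therefore at least $Y_t-9k/(8\phi^2)$. Collecting terms gives $Y_t\le Y_t^*/2+5k/(4\phi^2)$ for every $t$, so $Y_t^*\le5k/(2\phi^2)$. In particular,

$$\|Ah_t\|\le\sqrt{5k}/\phi,\qquad\|h_t\|_1\le10k/\phi^2.$$

Finally, $t(u^*-u_t)=\sum_{j=1}^t(h_{j+1}-h_j)/g_{j+1}$. By summation by parts, any seminorm of this vector is at most $2/g_{t+1}\le4\theta t^\gamma$ times its supremum over the $h_j$. Both bounds follow. ∎

For a horizon $T\ge8$, take $\gamma=1/2+1/\log T$ and the smallest permitted $\theta$. For all $t\le T$, the representation error is then at most an absolute constant times

$$\frac{\sigma\sqrt{\log(4n/\delta)}+\lambda\|A\|^2}{\phi}\sqrt{\frac{k\log T}{t}}.$$

When the noise term dominates, this is the usual Lasso bound up to a factor $\sqrt{\log T}$.

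## 7 Summary

With a local bias and a decaying gain, the error rates of HDA hold for the distance to the $\ell_1$-minimal representations. The rate $t^{\alpha-1}$ is optimal for each $0\le\alpha<1$, and the spike count is minimal to leading order. Under white noise, the network asymptotically discards the $m-k$ noise directions that a fixed threshold passes into the output.

For a general dictionary the transient may be long, especially at $\gamma=1$, where the bias moves on a logarithmic time scale. The constants in Theorem 1 are not explicit, unlike those of Chou et al. (2019). Explicit polynomial bounds are proved here only under condition (21).

## References

Adler, R. L., Kitchens, B., Martens, M., Pugh, C., Shub, M., & Tresser, C. (2005). Convex dynamics and applications. *Ergodic Theory Dynam. Systems*, 25.

Block, H. D., & Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26.

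Chen, S. S., Donoho, D. L., & Saunders, M. A. (1998). Atomic decomposition by basis pursuit. *SIAM J. Sci. Comput.*, 20.

Chou, C.-N., Chung, K.-M., & Lu, C.-J. (2019). On the algorithmic power of spiking neural networks. *ITCS*. arXiv:1803.10375.

Defazio, A., Yang, X., Mehta, H., Mishchenko, K., Khaled, A., & Cutkosky, A. (2024). The road less scheduled. *NeurIPS*.

Fan, J., & Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96.

Goldman, A. J., & Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49.

Hu, T., Genkin, A., & Chklovskii, D. B. (2012). A network of spiking neurons for computing sparse representations in an energy efficient way. arXiv:1210.1530.

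Huang, L., & Neely, M. J. (2011). Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Automat. Control*, 56.

Osher, S., Ruan, F., Xiong, J., Yao, Y., & Yin, W. (2016). Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 41. arXiv:1406.7728.

Supittayapornpong, S., Huang, L., & Neely, M. J. (2016). Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617.

Tang, P. T. P., Lin, T.-H., & Davies, M. (2017). Sparse coding by spiking neural networks: Convergence theory and computational results. arXiv:1705.05475.

van de Geer, S., & Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 3.

Welling, M. (2009). Herding dynamical weights to learn. *ICML*.

Yin, W., Osher, S., Goldfarb, D., & Darbon, J. (2008). Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.*, 1.

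Zhang, X., Yu, L., & Zheng, G. (2020). Improving spiking sparse recovery via non-convex penalties. arXiv:2009.09163.
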